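# A Short Proof of the Coin-Betting PAC-Bayes Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the time-uniform PAC-Bayes inequality of Jang, Jun, Kuzborskij, and Orabona (2023), which controls the posterior average of the optimal log-wealth in a coin-betting game. Its proof imports the sharp regret bound of the universal portfolio. That bound is usually proved by reducing the wealth to monomials and then finding the worst monomial through a ratio of Gamma functions. We give a self-contained proof of the inequality, with the same assumptions and the same constant, that needs neither step. One application of the Cauchy–Schwarz inequality compares every bet with the best one. A classical symmetry of the arcsine law, which we verify from the roots of a quadratic, shows that the average of the comparison factor does not depend on the best bet. Hence, no worst case has to be found.

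## 1 Introduction

Let $X_1,X_2,\dots$ be i.i.d. elements of a measurable space $\mathcal X$, and let $f:\Theta\times\mathcal X\to[0,1]$ be measurable. For instance, $f(\theta,X_i)$ may be the loss of a predictor $\theta$ on the $i$-th example, so that $\mu_\theta:=\mathbb E[f(\theta,X_1)]$ is its risk. The *PAC-Bayes* approach (McAllester, 1998) estimates the average risk under a data-dependent *posterior* $P_n$, at a price measured by the divergence of $P_n$ from a fixed *prior* $P_0$.

Jang et al. (2023) proved that, with probability at least $1-\delta$, for all sample sizes and all posteriors,

$$
\int\max_{\lambda\in[-\frac1{1-\mu_\theta},\frac1{\mu_\theta}]}\sum_{i=1}^n\ln\big(1+\lambda(f(\theta,X_i)-\mu_\theta)\big)\,dP_n(\theta)\le \mathsf{KL}(P_n\|P_0)+\ln\frac{R_n}{\delta},
$$

where

$$
R_n:=\frac{\sqrt\pi\,\Gamma(n+1)}{\Gamma(n+\frac12)}\sim\sqrt{\pi n}.
$$

From this one inequality they derived time-uniform versions of the McAllester, Maurer, and empirical Bernstein bounds.

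The probabilistic part of their proof is brief. The difficulty lies in a deterministic fact that they cite: some betting strategy always earns at least a $1/R_n$ fraction of the wealth of the best constant bet.

**Our contribution: the sharp constant from Cauchy–Schwarz.** Index the constant bets by $b\in[0,1]$. Let $W(b)$ be the wealth after $n$ rounds, $p$ the best bet, and $\nu$ the arcsine law. We prove the deterministic fact through the chain

$$
\int W\,d\nu\;\ge\;W(p)\int\Big(\frac{p^2}{b}+\frac{(1-p)^2}{1-b}\Big)^{-n}d\nu(b)\;=\;W(p)\int b^n\,d\nu(b)\;=\;\frac{W(p)}{R_n}.\tag{1}
$$

The inequality is Cauchy–Schwarz. The first equality is a change of variables that does not involve $n$, and the second is Euler's Beta integral. We also prove the probabilistic steps directly, so no regret bound or concentration inequality is quoted.

**Organization of the paper.** Section 2 compares the argument with earlier proofs, and Section 3 fixes notation. Section 4 recalls a simple argument that gives a weaker constant. The complete proof is in Sections 5.1 and 5.2.

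## 2 Related Work

**PAC-Bayes and coin-betting.** Jang et al. (2023) combine the change of measure of Donsker and Varadhan (1975), the maximal inequality of Ville (1939), and a regret bound quoted from Orabona and Jun (2024). Chugg et al. (2023, Corollary 4.8) recover the theorem from a general recipe and quote the same regret bound. We keep this probabilistic outline, as well as Orabona and Jun's reduction of betting to a two-asset portfolio. What we simplify is the regret bound underneath.

**Proofs of the regret bound.** The constant $R_n$ is due to Cover and Ordentlich (1996, Theorem 2), who ran the portfolio of Cover (1991) with the mixture of Krichevsky and Trofimov (1981). The standard proof has three steps.

1. Expand the wealth into $2^n$ terms, and reduce to the monomials $b^k(1-b)^{n-k}$.
2. Compute the maximum and the arcsine integral of each monomial.
3. Prove that their ratio,
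$$
\frac{\pi\,\Gamma(n+1)\,k^k(n-k)^{n-k}}{n^n\,\Gamma(k+\frac12)\,\Gamma(n-k+\frac12)},
$$
is largest at $k\in\{0,n\}$.

In a more general setting, Asadollahi and Ostrovskii (2026, proof of Proposition 2.1) reach the monomials by the weighted AM–GM inequality. They still need a separate estimate of Dirichlet moments, uniform over the exponents. The chain (1) has no reduction to monomials and no extremal problem over $k$.

Short proofs are known for the *uniform* mixture, notably that of Blum and Kalai (1999); see also Agrawal and Ramdas (2026). They give a factor of order $n$ in place of $R_n$, so they do not prove the theorem at full strength.

**Symmetries of the arcsine law.** The change of variables in (1) is classical. It is the invariance of the arcsine law under a family of rational maps, studied by Pitman and Yor (2004). It follows from an invariance of the Cauchy law (Pitman and Williams, 1967), or from the stability of Lévy's distribution. Our contribution is to pair it with the Cauchy–Schwarz bound on the wealth. We are not aware of an earlier proof of the regret bound along these lines.

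## 3 Definitions

For probability measures $P,Q$ on $\Theta$, let $\mathsf{KL}(P\|Q):=\int\ln\frac{dP}{dQ}\,dP$ if $P\ll Q$, and $+\infty$ otherwise. A *posterior* is any probability measure $P_n$ on $\Theta$, possibly chosen after seeing the data. We only consider posteriors with $\mathsf{KL}(P_n\|P_0)<\infty$, since the bound is vacuous for the others.

A *standard Cauchy* variable $Z$ satisfies $\mathbb P\{Z\le t\}=\frac12+\frac1\pi\arctan t$. The *arcsine law* $\nu$ is the law of $B=1/(1+Z^2)$. Its density on $(0,1)$ is $1/(\pi\sqrt{b(1-b)})$. Thus $1-B$ also has law $\nu$, and Euler's Beta integral gives

$$
\int b^n\,d\nu(b)=\frac{\Gamma(n+\frac12)\Gamma(\frac12)}{\pi\,\Gamma(n+1)}=\frac1{R_n}.\tag{2}
$$

## 4 Warm-up: From the Best Bet to the Average Bet

This section is only motivation. It presents the argument of Blum and Kalai (1999) in a form that we can sharpen.

Consider two assets with returns $u_i,v_i\ge0$ in round $i$. A bettor who always holds a fraction $b$ in the first asset ends with wealth $W(b)=\prod_{i=1}^n(u_ib+v_i(1-b))$. Let $p$ maximize $W$, and put $q=1-p$. Comparing the two products factor by factor gives

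$$
W(b)\ge W(p)\,\max\Big\{\frac pb,\frac q{1-b}\Big\}^{-n}.
$$

If $b$ is uniform on $(0,1)$, so is the reciprocal of this maximum, whatever the value of $p$. Hence $\int_0^1W(b)\,db\ge W(p)/(n+1)$.

The same two steps give the sharp constant once the *maximum* of the two ratios is replaced by their *average* with weights $p$ and $q$, and the uniform law by the arcsine law.

## 5 Main Results

We prove the following theorem in Section 5.2.

**Theorem 1** (Jang et al., 2023, Theorem 1). *Let $X_1,X_2,\dots$ be i.i.d. in $\mathcal X$, let $f:\Theta\times\mathcal X\to[0,1]$ be measurable, and let $P_0$ be a probability measure on $\Theta$ that does not depend on the data. Put $\mu_\theta=\mathbb E[f(\theta,X_1)]$ and*

$$
\psi_n^\star(\theta):=\max_{\lambda\in[-\frac1{1-\mu_\theta},\frac1{\mu_\theta}]}\ \sum_{i=1}^n\ln\big(1+\lambda(f(\theta,X_i)-\mu_\theta)\big).
$$

*Then, for every $\delta\in(0,1]$,*

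$$
\mathbb P\Big\{\exists n\in\mathbb N,\ \exists P_n:\ \int\psi_n^\star\,dP_n-\mathsf{KL}(P_n\|P_0)-\ln\frac{\sqrt\pi\,\Gamma(n+1)}{\Gamma(n+\frac12)}\ge\ln\frac1\delta\Big\}\le\delta.\tag{3}
$$

When $\mu_\theta\in\{0,1\}$, the maximum is read as a supremum over a half-line. The quantifier over posteriors causes no measurability problem, because we place the event in (3) inside a measurable event of probability at most $\delta$.

**Obtaining the general portfolio bound.** The same argument handles any number of assets and non-integer exponents. The next statement is not needed for Theorem 1, and its proof is in Appendix A. With all $w_i=1$, it is the bound of Cover and Ordentlich (1996).

**Proposition 2.** *Let $F(x)=\prod_{i=1}^n\langle a_i,x\rangle^{w_i}$, where $a_i\in[0,\infty)^d$ and $w_i>0$, and let $N=\sum_iw_i$. If $B$ has the Dirichlet$(\frac12,\dots,\frac12)$ law on the simplex $\Delta_d$, then*

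$$
\max_{\Delta_d}F\le\frac{\sqrt\pi\,\Gamma(N+\frac d2)}{\Gamma(\frac d2)\,\Gamma(N+\frac12)}\ \mathbb E[F(B)].
$$

### 5.1 How to obtain the constant $R_n$

For $p\in[0,1]$, $q=1-p$, and $b\in(0,1)$, define

$$
D_p(b):=\frac{p^2}{b}+\frac{q^2}{1-b}.
$$

**Lemma 3** (Comparison with the best bet). *Let $W(b)=\prod_{i=1}^n(u_ib+v_i(1-b))$ with $u_i,v_i\ge0$, and let $p$ maximize $W$ on $[0,1]$. Then $W(b)\ge W(p)\,D_p(b)^{-n}$ for all $b\in(0,1)$.*

*Proof.* By Cauchy–Schwarz in each factor,

$$
W(p)^2\le W(b)\prod_{i=1}^n\Big(u_i\frac{p^2}{b}+v_i\frac{q^2}{1-b}\Big)\le W(b)\,D_p(b)^n\,W(p).
$$

The second inequality holds because the weights $p^2/b$ and $q^2/(1-b)$, divided by their sum $D_p(b)$, form another bet, whose wealth is at most $W(p)$. Now divide by $W(p)$; if $W(p)=0$, the claim is trivial. ∎

**Lemma 4** (Arcsine invariance; see Pitman and Yor, 2004). *If $B\sim\nu$, then $1/D_p(B)\sim\nu$ for every $p\in[0,1]$.*

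*Proof.* For $p\in\{0,1\}$ the variable is $1-B$ or $B$, so let $0<p<1$. Write $B=1/(1+Z^2)$ with $Z$ standard Cauchy. Since $p+q=1$,

$$
D_p(B)=p^2(1+Z^2)+q^2(1+Z^{-2})=1+(pZ-q/Z)^2.
$$

It therefore suffices to show that $pZ-q/Z$ is standard Cauchy. Fix $t\in\mathbb R$, and let $z_-<0<z_+$ be the roots of $pz^2-tz-q$. Then $pZ-q/Z\le t$ exactly when $Z\le z_-$ or $0<Z\le z_+$. This event has probability $\frac12+\frac1\pi(\arctan z_-+\arctan z_+)$. As the roots have opposite signs, the addition formula gives

$$
\arctan z_-+\arctan z_+=\arctan\frac{z_-+z_+}{1-z_-z_+}=\arctan\frac{t/p}{1+q/p}=\arctan t.\qquad∎
$$

Integrating Lemma 3 against $\nu$, and then using Lemma 4 and (2), proves the chain (1). That is, for all $u_i,v_i\ge0$,

$$
\max_{b\in[0,1]}W(b)\le R_n\int W\,d\nu.\tag{4}
$$

### 5.2 Proof of Theorem 1

**The wealth.** If $0<\mu_\theta<1$, set

$$
u_i(\theta):=\frac{f(\theta,X_i)}{\mu_\theta},\qquad v_i(\theta):=\frac{1-f(\theta,X_i)}{1-\mu_\theta}.
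$$

Otherwise, set $u_i(\theta)=v_i(\theta)=1$. Define

$$
W_n(\theta,b):=\prod_{i=1}^n\big(u_i(\theta)b+v_i(\theta)(1-b)\big),\qquad M_n:=\iint W_n(\theta,b)\,d\nu(b)\,dP_0(\theta).
$$

For fixed $(\theta,b)$, the factors are independent and nonnegative, with mean one. By Tonelli's theorem, $(M_n)$ is a nonnegative martingale with $M_0=1$.

Almost surely, for $P_0$-almost every $\theta$ and all $n$,

$$
e^{\psi_n^\star(\theta)}=\max_{b\in[0,1]}W_n(\theta,b).\tag{5}
$$

Indeed, if $0<\mu_\theta<1$, then $\lambda=\frac b{\mu_\theta}-\frac{1-b}{1-\mu_\theta}$ runs over the allowed interval as $b$ runs over $[0,1]$, and the $i$-th factor of $W_n$ equals $1+\lambda(f(\theta,X_i)-\mu_\theta)$. If $\mu_\theta\in\{0,1\}$, then almost surely $f(\theta,X_i)=\mu_\theta$ for all $i$, and both sides of (5) equal one. Fubini's theorem turns this statement for each $\theta$ into the one claimed.

**All posteriors.** Fix a sample on which (5) holds, any $n$, and any posterior $P_n$, with density $\rho=dP_n/dP_0$. Note that $\psi_n^\star\ge0$ and that $\ln\rho$ is $P_n$-integrable. Jensen's inequality, followed by (5) and (4), gives

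$$
\int\psi_n^\star\,dP_n-\mathsf{KL}(P_n\|P_0)=\int\ln\frac{e^{\psi_n^\star}}{\rho}\,dP_n\le\ln\int e^{\psi_n^\star}\,dP_0\le\ln(R_nM_n).
$$

So, outside a null set, the event in (3) forces $M_n\ge1/\delta$ for some $n$.

**All sample sizes.** Let $\tau:=\inf\{n:M_n\ge1/\delta\}$. For every $T\in\mathbb N$,

$$
1=\mathbb E[M_{\min\{\tau,T\}}]\ge\frac{\mathbb P\{\tau\le T\}}{\delta}.
$$

Letting $T\to\infty$ gives $\mathbb P\{\tau<\infty\}\le\delta$, which proves (3). ∎

## 6 Conclusions, limitations, and future work

We have proved the coin-betting PAC-Bayes bound with its exact constant, replacing the analysis of monomials by one use of Cauchy–Schwarz and one change of variables. The proof also explains the constant: $1/R_n$ is the $n$-th moment of the arcsine law, and Lemma 4 makes every position of the best bet cost the same as an endpoint. Equality holds in (4) for $W(b)=b^n$.

This uniformity is also a limitation. The argument does not give the smaller, data-dependent regret that Orabona and Jun (2024) obtain when the best bet is in the interior, which Theorem 1 does not use. It would be interesting to know whether mixtures with iterated-logarithm guarantees admit a similarly short analysis.

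## Appendix A. Remaining proofs

### A.1 Proof of Proposition 2

Let $p$ maximize $F$ on $\Delta_d$. As in Lemma 3, Cauchy–Schwarz and homogeneity give, for all $x\in(0,\infty)^d$,

$$
F(p)^2\le F(x)\,F\Big(\frac{p_1^2}{x_1},\dots,\frac{p_d^2}{x_d}\Big)\le F(x)\Big(\sum_{j=1}^d\frac{p_j^2}{x_j}\Big)^{N}F(p).
$$

Take $x_j=G_j^2$, where $G$ is a standard Gaussian vector in $\mathbb R^d$. The Laplace transform of Lévy's distribution is $\mathbb E[e^{-s/G_1^2}]=e^{-\sqrt{2s}}$ for $s\ge0$ (Feller, 1971, Chapter XIII). Since $\sum_jp_j=1$, the sum $\sum_jp_j^2/G_j^2$ has the same Laplace transform, and hence the same law, as $1/G_1^2$.

The vector $(G_1^2,\dots,G_d^2)/\|G\|^2$ has the law of $B$ and is independent of $\|G\|$. Therefore,

$$
\mathbb E\big[\|G\|^{2N}\big]\ \mathbb E[F(B)]=\mathbb E\big[F(G_1^2,\dots,G_d^2)\big]\ge F(p)\ \mathbb E\big[|G_1|^{2N}\big].
$$

The claim follows from $\mathbb E[\|G\|^{2N}]=2^N\Gamma(N+\frac d2)/\Gamma(\frac d2)$, used in dimensions $d$ and $1$. ∎
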